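# The error constant and the number of particles required by the Fleming-Viot estimator of rare stationary probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse the Fleming-Viot expectation estimator (FVEE) of Mastropietro, Ayesta, Jonckheere and Majewski. They bounded its error by $C(M^{-1/2}+N^{-1/2})$, for $M$ cycles, $N$ particles and an unspecified model-dependent constant $C$, and asked when it beats Monte-Carlo. We answer this question for every finite chain and nonnegative reward. We compute the exact asymptotic constant. We also identify a random variable $R$, defined from a single excursion, whose typical size is the necessary and sufficient order of the number of particles. The underlying finite-sample inequality has constants that do not depend on the model. For a state reached with probability $\alpha$ per excursion, the required order always lies between $\alpha^{-1/2}$ and $\alpha^{-1}$, and both exponents occur.

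## 1 Introduction

Under the average reward criterion, a state that is almost never visited can decide which policy is best. To estimate the contribution of such states, Mastropietro, Ayesta, Jonckheere and Majewski [11] run $N$ copies of the system. Whenever a copy enters a set of uninformative states, it is restarted on another copy. Their Theorem 2 bounds the expected absolute error of the resulting estimator by $C(M^{-1/2}+N^{-1/2})$. Monte-Carlo has the same rate, so any advantage is hidden in $C$. They leave open the characterisation of the dynamics and rewards for which there is an advantage.

The $M/M/1$ queue with load $\rho=0.7$ shows what is at stake. If blocking occurs $n$ levels above the absorption set, Monte-Carlo needs about $\rho^{-n}$ excursions. The quasi-stationary heuristic in [11] would suggest $\rho^{-n/2}$ particles. Our general theorem shows that the threshold is $\rho^{-\gamma n+o(n)}$, with $\gamma\approx0.751$.

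**Related work** The proof in [11] uses the uniform-in-time propagation of chaos of Cloez and Corujo [6]. Later time-uniform results include concentration bounds [9] and weak error bounds under hard killing [3]. Their constants depend on the dynamics.

Villemonais [12] and Cérou, Delyon, Guyader and Rousset [4] introduced and studied a martingale that weights the particles according to the number of restarts. It gives a model-free absolute $L^2$ bound and a central limit theorem at a fixed time. That martingale is our starting point. FVEE, however, uses a different weight and a random time horizon, and rare states call for relative errors. Garcia, Bermolen, Jonckheere and Shneer [8] study exploration in an idealised model with independent restarts.

For importance sampling with independent samples, Chatterjee and Diaconis [5] determined the required sample size by truncating under the target law. A necessary and sufficient condition for consistency is given in [1]. Theorem 1 follows the pattern of [5], and truncation along a size-biased line of descent is classical for branching processes [10]. The doubling of weights in Lemma 9 is related to the doubled branching rate of the Fleming-Viot spine [2].

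**Contributions** We keep the estimator of [11, Theorem 2] and its idealised initialisation, and prove three results.

- Theorem 1 and Corollary 2 determine the order of the required number of particles, from above and from below, for every model.
- Theorem 3 replaces $C$ by an exact asymptotic expression and gives a necessary and sufficient condition for it to be smaller than the Monte-Carlo constant.
- Corollary 4 shows that, for a rare state, the gain in sample size is at most quadratic. It is unbounded exactly when the gain in asymptotic variance is unbounded.

Section 2 describes the setting, Section 3 states the results, Section 4 treats two networks, and Section 5 concludes. The main proofs are in the appendices.

## 2 Problem description

We fix a policy and omit it from the notation. The system is an irreducible continuous-time Markov chain on a finite set, with rates $q(x,y)$ and stationary law $p$. We are given a nonempty absorption set $\mathcal A$ and a reward $\eta\ge0$ that vanishes on $\mathcal A$ but not everywhere. The target is $g=\sum_xp(x)\eta(x)$. The case $\eta=\mathbf 1_x$ is that of [11, Theorem 2].

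Let $\nu(y)\propto\sum_{x\in\mathcal A}p(x)q(x,y)$, for $y\notin\mathcal A$, be the stationary law of the successive entrance points into $\mathcal A^c$. An *excursion* $X$ starts from $\nu$ and is stopped, or killed, at its hitting time $T$ of $\mathcal A$. Functions on $\mathcal A^c$ are extended by zero. Write
$$s(t)=\mathbb P(T>t),\qquad \phi_t=\mathrm{Law}(X_t\mid T>t),\qquad Y=\int_0^T\eta(X_t)\,dt,\qquad I=\mathbb EY.$$
If $D_E$ is the mean sojourn time in $\mathcal A$ and $D=D_E+\mathbb ET$, the cycle formula gives $g=I/D$.

The Fleming-Viot system has $N\ge2$ particles $\xi^i$, started independently from $\nu$. They move independently, and a killed particle restarts on one of the others, chosen uniformly. Let $m_t$ be their empirical measure. Let $T_i$ be the first killing time of particle $i$, which ends its *first life*. The $T_i$ are independent copies of $T$. The estimator is
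$$\hat g=\frac{\hat I}{\hat D},\qquad \hat I=\int_0^\infty\hat s(t)\,m_t(\eta)\,dt,\qquad \hat s(t)=\frac1N\sum_i\mathbf 1_{T_i>t},\qquad \hat D=\hat D_E+\frac1N\sum_iT_i.$$
It uses the particles only until $T_{\max}=\max_iT_i$.

Here $\hat D_E$ is the average of $M$ successive sojourns in $\mathcal A$. They come from an independent simulation whose entrance points are stationary. These sojourns need not be independent. By the central limit theorem for finite Markov chains, $\sqrt M(\hat D_E-D_E)$ is bounded in $L^2$ and tends in law to $\mathcal N(0,\varsigma^2)$ for some $\varsigma$. The denominator does not involve the reward, and its relative variance is
$$d^2=\frac{\operatorname{Var}\hat D_E+\operatorname{Var}(T)/N}{D^2}.$$

The Monte-Carlo benchmark replaces $\hat I$ by the average reward of the $N$ first lives.

## 3 Methodology

### 3.1 Definitions

Set
$$h(x)=\mathbb E_xY,\qquad c(t)=\phi_t(\eta),\qquad z(t)=\int_0^tc(r)\,dr,\qquad Z=z(T).$$
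Then $\mathbb EZ=\int_0^\infty sc=I$. With $\underline h_{r,t}$ the minimum of $h(X)$ on $[r,t]$, define
$$V_t=s(t)h(X_t)+\int_0^t\underline h_{r,t}\,|s'(r)|\,dr,\qquad R_t=\frac{V_t+z(t)}{I}.$$
Let $\ell_t(y)=\inf\{r\le t:\underline h_{r,t}>y\}$ be the time since which $h(X)$ has stayed above $y$. By Fubini's theorem,
$$V_t=\int_0^{h(X_t)}s(\ell_t(y))\,dy,\qquad\text{so}\qquad s(t)h(X_t)\le V_t\le h(X_t).\tag{1}$$

Thus each unit of expected reward is discounted by the survival probability at the time it was acquired. Late progress is cheap, because the particle system then carries about $1/s$ times as many live paths as Monte-Carlo. The term $z(t)$ is the price of estimating $s$ from only $N$ first lives.

Finally, choose an excursion and a time $\tau$ in proportion to the reward earned at that time. This defines a probability $\mathbb Q$ by
$$\mathbb E_{\mathbb Q}F_\tau=\frac1I\,\mathbb E\int_0^T\eta(X_t)F_t\,dt$$
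for nonnegative path functionals $F$. We put $R=R_\tau$. Its law does not depend on $N$.

### 3.2 FVEE: The required number of particles

The first theorem says that $N$ particles recover the part of the reward where $R\ll N$ and miss the part where $R\gg N$.

**Theorem 1** (Model-free finite-sample bound)**.** *There is an absolute constant $C$ with the following property. For every model, every $N\ge2$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\left|\frac{\hat I}{I}-\mathbb Q(R\le N)\right|\le C_\delta\left(\mathbb E_{\mathbb Q}\min\Big\{\frac RN,\frac NR\Big\}\right)^{1/2},\qquad C_\delta=C\delta^{-16}.$$

The proof is in Appendix B.

For a sequence of models, call $(a_n)$, with $a_n\ge1$, a *sufficient scale* if $\hat I/I\to1$ in probability whenever $N_n/a_n\to\infty$.

**Corollary 2.**

*(a) If $d^2\le\delta/4$, then with probability at least $1-2\delta$,*
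$$\left|\frac{\hat g}{g}-1\right|\le2(C_\delta+1)\sqrt{\mathbb E_{\mathbb Q}\big[1\wedge (R/N)\big]}+\frac{2d}{\sqrt\delta}.$$

*(b) A sequence $(a_n)$ is a sufficient scale if and only if $R/a_n$ is bounded in $\mathbb Q$-probability.*

*Proof.* Since $\mathbb Q(R>N)\le\mathbb E_{\mathbb Q}[1\wedge(R/N)]\le1$, Theorem 1 bounds $|\hat I/I-1|$ by $(C_\delta+1)\sqrt{\mathbb E_{\mathbb Q}[1\wedge(R/N)]}$. This proves sufficiency in (b). By Chebyshev's inequality, $|\hat D/D-1|\le d/\sqrt\delta\le1/2$ with probability at least $1-\delta$, which gives (a).

Suppose $R/a_n$ is not bounded in probability. Along a subsequence there are $\beta>0$ and $b_n$ such that $b_n/a_n\to\infty$ and $\mathbb Q(R>b_n)\ge\beta$. For every $R>0$,
$$\sum_{j\in\mathbb Z}\min\{R/2^j,\,2^j/R\}\le3.$$
The number of powers of two in $[\sqrt{a_nb_n},b_n]$ tends to infinity. We can therefore choose $N_n$ among them so that the right side in Theorem 1 tends to zero. Then $N_n/a_n\to\infty$, but $\hat I/I\le1-\beta+o_P(1)$. ■

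### 3.3 FVEE: The exact constant and the comparison with Monte-Carlo

Let $T'$ be a copy of $T$ independent of $X$. Let $\mathcal G$ be generated by $T'$ and the excursion up to time $T'$. Put
$$u_t(x)=\mathbb E_x\int_0^Tc(t+r)\,dr,\qquad k_t=h-u_t,\qquad \sigma_*^2=\mathbb E\big[k_{T'}(X_{T'})^2\big].$$
For real $a$, put
$$\sigma^2(a)=\operatorname{Var}\big(\mathbb E[Y-aT\mid\mathcal G]\big)+\mathbb E\operatorname{Var}(Z-aT\mid\mathcal G)+\sigma_*^2.$$

**Theorem 3** (Exact error constant)**.** *Fix a model.*

*(a) As $M,N\to\infty$,*
$$\mathbb E|\hat g-g|=\frac{\sqrt{2/\pi}}{D}\left(\frac{\sigma^2(g)}N+\frac{g^2\varsigma^2}M\right)^{1/2}+o\big(M^{-1/2}+N^{-1/2}\big).$$
*The Monte-Carlo benchmark satisfies the same formula with $\operatorname{Var}(Y-gT)$ in place of $\sigma^2(g)$. Hence FVEE has the smaller constant if and only if*
$$\mathbb E\operatorname{Var}(Z-gT\mid\mathcal G)+\sigma_*^2<\mathbb E\operatorname{Var}(Y-gT\mid\mathcal G).\tag{2}$$

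*(b) The variable $\sqrt N(\hat I-I)$ tends in law to $\mathcal N(0,\sigma^2(0))$, and*
$$\tfrac14\,\mathbb E_{\mathbb Q}R\le1+\frac{\sigma^2(0)}{I^2}\le4\,\mathbb E_{\mathbb Q}R,\qquad \mathbb E_{\mathbb Q}R\le\frac52\,\frac{\mathbb EY^2}{I^2}.$$

The proof is in Appendix C.

According to (a), FVEE keeps all the Monte-Carlo noise generated before the independent time $T'$. It replaces the later noise of $Y$ by that of $Z$, which depends only on the length of the excursion. It also pays $\sigma_*^2$ for resampling.

**Corollary 4** (A single rare state)**.** *Consider a sequence of models with $\eta=\mathbf 1_x$, in which the probability $\alpha$ that an excursion visits $x$ tends to zero.*

*(a) The scale $1/\alpha$ is sufficient. Every sufficient scale satisfies $\liminf a_n\sqrt\alpha>0$.*

*(b) The following are equivalent: there is a sufficient scale that is $o(1/\alpha)$; $\sigma^2(0)/\operatorname{Var}Y\to0$; $\alpha R\to0$ in $\mathbb Q$-probability.*

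For comparison, Monte-Carlo needs $N\alpha\to\infty$, since it returns zero with probability $(1-\alpha)^N$.

*Proof.* The variable $Y$ is zero with probability $1-\alpha$ and is otherwise exponential with mean $h(x)$. Thus $I=\alpha h(x)$ and $\mathbb EY^2/I^2=2/\alpha$. Theorem 3(b) gives $\mathbb E_{\mathbb Q}[\alpha R]\le5$.

By (1), $R\le a$ forces $s(\tau)\le a\alpha$ and $z(\tau)\le aI$. Since $\tau$ has law $s\,dz/I$, we obtain $\mathbb Q(R\le a)\le a^2\alpha$. Corollary 2(b) now proves (a).

For (b), we have $\alpha V_\tau/I\le1$. Inequality (12) of Appendix C gives
$$\mathbb E_{\mathbb Q}\big[(\alpha z(\tau)/I)^2\big]=\frac{\alpha^2\,\mathbb EZ^3}{3I^3}\le\frac{9\alpha^2\,\mathbb EY^3}{I^3}=54.$$
So $\alpha R$ is uniformly integrable, and it tends to zero in probability exactly when its mean does. Apply Corollary 2(b) and Theorem 3(b). ■

Both exponents in (a) are attained. Proposition 6 gives exponent $1$, and Appendix D gives a chain with exponent $1/2$.

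## 4 Application to stochastic networks with blocking

The two propositions below are proved in Appendix D.

### 4.1 M/M/1 system

Fix arrival and service rates $\lambda<\mu$, and let $\rho=\lambda/\mu$. Take capacity $K$, absorption set $\mathcal A=\{0,\dots,J-1\}$ and $\eta=\mathbf 1_K$. Put $n=K-J+1$ and
$$\gamma=1-\frac{1-\sqrt\rho}{(1+\sqrt\rho)\log(1/\rho)}.$$
Since $(1-\sqrt\rho)/(1+\sqrt\rho)=\tanh(\frac14\log\frac1\rho)$, we have $3/4<\gamma<1$.

**Proposition 5.** *Let $n\to\infty$ and fix $\epsilon>0$. In probability, $\hat I/I\to1$ if $N\ge\rho^{-(\gamma+\epsilon)n}$, and $\hat I/I\to0$ if $N\le\rho^{-(\gamma-\epsilon)n}$.*

*With $J=\lfloor\gamma K/(1+\gamma)\rfloor$ and suitable $M,N$, one obtains $\hat g/g\to1$ in probability from $O_P(g^{-\gamma/(1+\gamma)-\epsilon})$ simulated events.*

The exponent $\gamma/(1+\gamma)$ is always below $1/2$ and tends to $3/7$ as $\rho\uparrow1$. The argument uses the fact that $s$ is estimated from the $N$ first lives, which allows $M$ to be small.

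### 4.2 Loss network system

Consider a multi-class loss network with fixed arrival and service rates. The number of servers and the admission thresholds are arbitrary. Let $\mathcal A$ be a fixed finite set containing the empty state, and let $\eta=\mathbf 1_x$ for a state $x$ with $n$ jobs.

**Proposition 6.** *As $n\to\infty$, we have $\log(1/\alpha)\ge(1-o(1))\,n\log n$. There is a constant $b$ such that $\hat I/I\to0$ in probability whenever $N\le n^{-b}/\alpha$.*

With a fixed absorption set, the gain over Monte-Carlo is therefore exponential in $n$ for the single-server queue and at most polynomial for the loss network.

## 5 Conclusion

The variable $R$ governs the numerator of FVEE. Its mean gives one plus the asymptotic relative variance within a factor of four, and its quantiles give the order of the required number of particles. Condition (2) decides exactly when the asymptotic constant improves on Monte-Carlo.

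The finite-sample bound holds in probability, and its dependence on $\delta$ has not been optimised. It does not describe the estimator when a fixed fraction of the reward has $R$ of order $N$. The general comparisons are at equal $N$. By Lemma 9, a run also performs at most $N\log N+O_P(N)$ restarts, uniformly over models, but the number of events between restarts depends on the chain.

## A Estimates for the Fleming-Viot particle system

Run the system for all time. Let $\theta_1<\theta_2<\cdots$ be its restart times, with $\theta_0=0$. Put $w_t=(1-1/N)^j$ on $[\theta_j,\theta_{j+1})$. A restarted particle inherits the whole past path of the particle it selects.

A *functional* is a non-anticipating function $F_t$ of the path that vanishes for $t\ge T$. We identify $\eta$ with the functional $\eta(X_t)$. Write $m_t(F)$ for the average of $F_t$ over the $N$ ancestral paths, and set
$$I(F)=\mathbb E\int_0^\infty F_t\,dt,\qquad \tilde I(F)=\int_0^\infty w_tm_t(F)\,dt,\qquad \hat I(F)=\int_0^\infty\hat s(t)m_t(F)\,dt.$$

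We split each restart into two steps. The jump into $\mathcal A$ counts as *motion*. It is followed by *selection*, in which a survivor is copied and $w$ is updated. Copying multiplies a sum over the $N-1$ survivors by $N/(N-1)$ in conditional mean. Therefore
$$\text{selection preserves the conditional mean of }w\,m(F).\tag{3}$$

The first lemma is a second-moment form of the martingale decomposition in [4, 12].

**Lemma 7.** *Let $F,H\ge0$ be bounded functionals. Suppose that, for one excursion, $\int_0^tF_r\,dr+H_t$ is a martingale with predictable bracket $\int_0^t\Gamma_r\,dr$, where $\Gamma$ is bounded. Then*
$$U_t=\int_0^tw_rm_r(F)\,dr+w_tm_t(H)$$
*is a martingale. For every bounded stopping time $\vartheta$,*
$$\mathbb E(U_\vartheta-\mathbb EH_0)^2\le\frac2N\left(\mathbb EH_0^2+\mathbb E\int_0^\vartheta w_t^2m_t(\Gamma)\,dt\right).$$
*The same holds from a deterministic initial configuration, with $\nu$ replaced by $m_0$.*

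*Proof.* Motion adds to $U$ a martingale with bracket rate $w^2m(\Gamma)/N$. It gives $\Pi=w^2m(H^2)/N$ the drift $w^2m(\Gamma-2FH)/N$, which is at most that rate.

At a selection, let $S$ be the sum of $H^2$ over the survivors and let $w$ be the weight before the update. By (3), the increment of $U$ is centred. Its variance is at most
$$\frac{w^2}{N^2}\Big(1-\frac1N\Big)^2\frac S{N-1}\le\frac{w^2S}{N^3}.$$
By (3) again, $\Pi$ decreases in mean by exactly $w^2S/N^3$. Hence $(U-U_0)^2+\Pi-\frac2N\int w^2m(\Gamma)$ is a supermartingale. Finally, $\mathbb E\Pi_0=\mathbb EH_0^2/N$ and $\operatorname{Var}U_0\le\mathbb EH_0^2/N$. ■

Take for $H$ the conditional expectation, given by the Markov property, of a bounded nonnegative payment $F_t$ made at a fixed time $t$, with no running reward. This proves the first identity below. Applying that identity to $\Gamma$ and using $w\le1$ proves the variance bound:
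$$\mathbb E[w_tm_t(F)]=\mathbb EF_t,\qquad \operatorname{Var}\big(w_tm_t(F)\big)\le\tfrac2N\,\mathbb EF_t^2.\tag{4}$$
In particular, $\mathbb Ew_t=s(t)$ and $\operatorname{Var}w_t\le2s(t)/N$.

Taking instead $H_t=\mathbb E[\int_t^\infty F\mid X_{[0,t]}]$ gives
$$\mathbb E\tilde I(F)=I(F),\qquad \operatorname{Var}\tilde I(F)\le\tfrac2N\,\mathbb E\Big(\int_0^\infty F\Big)^2.\tag{5}$$
For this last choice of $H$, we have $\frac d{dt}\mathbb EH_t^2=\mathbb E\Gamma_t-2\mathbb E[F_tH_t]$. Integration by parts yields
$$\mathcal B(F):=\mathbb EH_0^2+\int_0^\infty s\,\mathbb E\Gamma_t\,dt=\int_0^\infty|s'|\,\mathbb EH_t^2\,dt+2\int_0^\infty s\,\mathbb E[F_tH_t]\,dt.\tag{6}$$

**Lemma 8.** *If $0\le F\le\eta$, then $\mathcal B(F)\le2I(FV)$. If also $F_t=0$ for $t\ge t_1$, where $t_1<\infty$, then for $A\ge1$,*
$$\mathbb E\Big[(\tilde I(F)-I(F))^2;\ w\le As\text{ on }[0,t_1)\Big]\le\frac{4A}N\,I(FV).$$

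*Proof.* Condition on the path up to time $r$. The expected reward collected after the first subsequent time at which $h(X)\le y$ is at most $y$. Thus
$$\mathbb E\Big[\int_r^\infty F_t\,\underline h_{r,t}\,dt\ \Big|\ X_{[0,r]}\Big]\ge\int_0^\infty(H_r-y)^+\,dy=\frac{H_r^2}2.$$
Insert this and $H_t\le h(X_t)$ into (6) to obtain the first claim.

For the second, apply Lemma 7 with $\vartheta=t_1\wedge\inf\{t:w_t>As(t)\}$. By (4), the resulting bound is at most $2A\mathcal B(F)/N$. On the stated event, $U_\vartheta=\tilde I(F)$. ■

**Lemma 9** (The run ends before the weight falls far below $1/N$)**.** *For every $L\ge2$,*
$$\mathbb P\big(Nw_{T_{\max}}<L^{-6}/2\big)\le10/L.$$

*Proof.* Let $j$ be the smallest integer with $(1-1/N)^j\le L^{-6}$. Then $w_{\theta_j}\ge L^{-6}/2$. Given the configuration at $\theta_j$, choose $t^*\ge0$ so that the numbers $v_i=\mathbb P_{\xi^i_{\theta_j}}(T>t^*)$ have sum $\min(L,N)$.

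If $L<N$, then by (4) the variable $Nw_{\theta_j+t^*}/w_{\theta_j}$ has conditional mean $L$ and variance at most $2L$. It is therefore at least $1$, except with probability $8/L$. If $L\ge N$, then $t^*=0$ and this variable equals $N$. It remains to prove
$$\mathbb P(T_{\max}>\theta_j+t^*)\le2/L.\tag{7}$$

Give each particle a mark $a_i$, initially $1$. The mark doubles whenever the particle is selected, and becomes $0$ for good at its first killing.

Condition on the unlabelled history. This records the initial occupation numbers, the transition times, and the types of the transitions together with the states involved. Given this history, the particles taking part in each transition are uniform among the eligible ones. A move from $x$ to $y$ transfers, in mean, the average mark at $x$. A killing at $x$ followed by selection at $y$ removes, in mean, the average mark at $x$, and adds the average mark at $y$. This also holds when $x=y$.

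By induction, the conditional mean of the total mark at each state equals the number of particles there. Since $t^*$ depends only on the occupation numbers, the marks at time $\theta_j$ satisfy $\mathbb E\sum_ia_iv_i=\mathbb E\sum_iv_i\le L$. Hence
$$\mathbb P\big(\exists i:\ T_i>\theta_j+t^*,\ a_i(\theta_j)\ge L^2\big)\le1/L.$$

Next, sample all first lives in advance, and let $i^*$ index the longest. Each restart before $T_{\max}$ selects $i^*$ with conditional probability $1/(N-1)$. Therefore
$$\mathbb E\big[a_{i^*}(\theta_j)^{-1};\ \theta_j<T_{\max}\big]\le\Big(1-\frac1{2(N-1)}\Big)^j\le\Big(1-\frac1N\Big)^{j/2}\le L^{-3}.$$
So $\mathbb P(\theta_j<T_{\max},\ a_{i^*}(\theta_j)<L^2)\le1/L$. The two bounds prove (7). ■

Along an ancestral path, define
$$W_t=w_th(X_t)+\sum_{0<\theta_j\le t}(w_{\theta_j-}-w_{\theta_j})\,h(X_{\theta_j}).$$
Integrating over levels of $h$ gives $W_t\ge\int_0^{h(X_t)}w_{\ell_t(y)}\,dy$. By (1),
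$$s\le Aw\text{ on }[0,t]\quad\Longrightarrow\quad V_t\le AW_t.\tag{8}$$

**Lemma 10.** *For every $L\ge1$, $\ \mathbb P\big(\tilde I(\eta W)>15L^3NI^2\big)\le2/L$.*

*Proof.* Rescale $\eta$ so that $LI=1$. Put $x_i=wh(\xi^i)/N$. By Lemma 7,
$$U_t=\int_0^tw_rm_r(\eta)\,dr+\sum_ix_i(t)$$
is a nonnegative martingale with mean $1/L$. Hence $\vartheta=\inf\{t:U_t>1\}$ is finite with probability at most $1/L$. Before $\vartheta$, we have $0\le x_i\le U\le1$.

Let $\chi(x)=e^{-x}-1+x$, which is nonnegative on $\mathbb R$, and set
$$\Theta=\sum_i\chi(x_i)-e^{1-U}.$$

*Motion.* A jump of particle $i$ to $y$ changes both $x_i$ and $U$ by $\Delta_y=w(h(y)-h(\xi^i))/N$. The equation satisfied by $h$ gives $\sum_yq(\xi^i,y)\Delta_y=-w\eta(\xi^i)/N$. Before $\vartheta$, this particle's contribution to the drift of $\Theta$ is therefore
$$-\chi'(x_i)\frac{w\eta(\xi^i)}N+\big(e^{-x_i}-e^{1-U}\big)\sum_yq(\xi^i,y)\chi(\Delta_y)\le-\frac{x_i}2\,\frac{w\eta(\xi^i)}N.$$

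*Selection.* By Jensen's inequality, $e^{1-U}$ does not decrease in mean. The sum $\sum_l\chi(x_l)$ over the survivors becomes, in mean, $\frac N{N-1}\sum_l\chi((1-\frac1N)x_l)$. The derivative of $\chi(x)/x$ is $\int_0^1re^{-rx}dr$, which exceeds $1/4$ on $(0,1]$. So $\Theta$ decreases in mean by at least $\frac1{4N}\sum_lx_l^2$ at each selection up to and including time $\vartheta$.

It follows that $\Theta+\Phi/4$, stopped at $\vartheta$, is a supermartingale, where
$$\Phi_t=\int_0^t\sum_ix_i\frac{w\eta(\xi^i)}N\,dr+\sum_{0<\theta_j\le t}\frac1N\sum_{l\text{ survivor}}x_l(\theta_j-)^2.$$
Since $\Theta_0\le U_0$ and $\Theta\ge-e$, we get $\mathbb E\Phi_\vartheta\le4(1+e)<15$.

We now compare $\Phi$ with $\tilde I(\eta W)/N$. The first term of $W$ contributes exactly the integral in $\Phi_\infty$. By (5), applied from time $\theta_j$, the $j$-th summand of $W$ contributes in conditional mean
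$$N^{-2}\,w_{\theta_j-}\,w_{\theta_j}\,m_{\theta_j}(h^2).$$
Averaging over the selection, by (3), turns this into the $j$-th summand of $\Phi$. The event $\{\theta_j\le\vartheta\}$ is known before that selection. Consequently,
$$\mathbb E\big[\tilde I(\eta W)/N;\ \vartheta=\infty\big]\le\mathbb E\Phi_\vartheta<15.$$
Markov's inequality completes the proof, since $15L=15L^3I^2$. ■

## B Proof of Theorem 1: the finite-sample bound

In this appendix $C$ denotes absolute constants, and $L\ge2$ is an integer.

### B.1 A time grid and a good event

Let $n=\lfloor N^{2/3}\rfloor$. The function $s$ is continuous and strictly decreasing. Define $t_j$ by $s(t_j)=s_j:=(j/n)^{3/2}$ for $1\le j\le n$. Then
$$j^{3/2}\le Ns_j\le3j^{3/2},\qquad s_j/s_{j-1}\le1+C/j\quad(j\ge2).$$
The intervals $\mathcal J_1=[t_1,\infty)$ and $\mathcal J_j=[t_j,t_{j-1})$, for $2\le j\le n$, partition $[0,\infty)$.

Put $\varepsilon_t=(\hat s(t)-w_t)/s(t)$. For $j\ge2$, let $o_j$ be the oscillation of $\varepsilon$ on $\mathcal J_j$, and let
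$$\zeta_j=\sup_{\mathcal J_j}\frac{|\hat s-s|+|w-s|}s.$$
We claim that
$$\mathbb E\zeta_j^2\le Cj^{-3/2},\qquad \mathbb Eo_j\le C/j.\tag{9}$$

Both $\hat s$ and $w$ are nonincreasing, with mean $s$ and variance at most $2s/N$. The deviation of either from $s$ on $\mathcal J_j$ is at most its larger endpoint deviation plus $s_j-s_{j-1}$. Thus $\mathbb E\zeta_j^2\le C((Ns_j)^{-1}+j^{-2})$.

On $\mathcal J_j$, the ratio $w/s$ stays in $[w_{t_{j-1}}/s_j,\ w_{t_j}/s_{j-1}]$. This interval has expected length $s_j/s_{j-1}-s_{j-1}/s_j\le C/j$. The same holds for $\hat s/s$, which proves (9).

Let $G$ be the event that
$$\zeta_j\le L\ \text{ for all }j\ge2,\qquad \zeta_j\le\tfrac12\ \text{ for all }j>L^2,\qquad Nw_{T_{\max}}\ge L^{-6}/2.$$
By (9) and Lemma 9, $\mathbb P(G^c)\le C/L$. With $A=9L^9$, on $G$ we have
$$w\le As\ \text{ on }[0,t_1),\qquad \max(s,\hat s)\le Aw\ \text{ on }[0,T_{\max}).\tag{10}$$
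The first inequality follows from $\zeta_j\le L$. For the second, let $j_0=\min(L^2,n)$. Before $t_{j_0}$, we have $\max(s,\hat s)\le3w$. From $t_{j_0}$ on, monotonicity gives $\max(s,\hat s)\le\frac32s_{j_0}\le\frac92L^3/N$, while $w\ge L^{-6}/(2N)$ until $T_{\max}$.

### B.2 The reward with $R\le N$ is recovered

Let $F=\eta\mathbf 1_{R_t\le N}$, so that $I(F)=I\,\mathbb Q(R\le N)$. Set
$$\mathcal E^2=\frac{I(FV)+I(Fz)}N=I^2\,\mathbb E_{\mathbb Q}[R/N;\ R\le N].$$
Define measures $\omega(dt)=\mathbb EF_t\,dt$ and $\tilde\omega(dt)=w_tm_t(F)\,dt$. Let $\omega_j$ and $\tilde\omega_j$ be their masses on $\mathcal J_j$.

Put $c_F(t)=\mathbb EF_t/s(t)\le c(t)$ and $z_F(t)=\int_0^tc_F$. Then
$$\mathbb Ez_F(T)^2=2\int z_F\,d\omega\le2N\mathcal E^2.$$
By the Cauchy-Schwarz inequality,
$$\omega_1+\dots+\omega_j\le\mathbb E[z_F(T);\ T>t_j]\le\sqrt6\,\mathcal E\,j^{3/4}.$$
Summation by parts gives
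$$\sum_j\omega_j/j\le C\mathcal E.\tag{11}$$

With $\psi=\hat s/w-1$, decompose
$$\hat I(F)-I(F)=\big[\tilde I(F)-I(F)\big]+\int\varepsilon\,d\omega+\Big[\int\psi\,d\tilde\omega-\int\varepsilon\,d\omega\Big].$$
We bound the expected absolute value of each term on $G$.

*First term.* Apply Lemma 8 on $[0,t_1)$ and use first moments on $\mathcal J_1$. This gives the bound $2\sqrt A\,\mathcal E+2\omega_1$.

*Second term.* It equals $\frac1N\sum_iz_F(T_i)-\tilde I(c_F\mathbf 1_{t<T})$. Both parts have mean $I(F)$. Their variances are at most $2\mathcal E^2$ and, by (5), $4\mathcal E^2$. This gives the bound $C\mathcal E$.

*Third term.* By (10), $|\psi|\le A$ on $G$. Also $\mathbb E|\varepsilon_t|\le2$. So $\mathcal J_1$ contributes at most $(A+2)\omega_1$.

For $j\ge2$, on $G$ and throughout $\mathcal J_j$,
$$|\psi|\le A\zeta_j,\qquad |\psi-\varepsilon|\le A\zeta_j^2.$$
Before $T_{\max}$, these follow from $\psi=\varepsilon s/w$ and (10). From $T_{\max}$ on, they hold because $\psi=-1$, $\zeta_j\ge1$ and $|\psi-\varepsilon|=|w/s-1|$.

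Write $\int_{\mathcal J_j}\psi\,d\tilde\omega=\bar\psi\,\tilde\omega_j$, where $\bar\psi$ is an average of values of $\psi$ on $\mathcal J_j$. It differs from every value of $\varepsilon$ on $\mathcal J_j$ by at most $A\zeta_j^2+o_j$. The contribution of $\mathcal J_j$ is therefore at most
$$A\zeta_j|\tilde\omega_j-\omega_j|+(A\zeta_j^2+o_j)\,\omega_j.$$
Lemma 8, applied to each $F\mathbf 1_{\mathcal J_j}$, gives
$$\sum_{j\ge2}\mathbb E[(\tilde\omega_j-\omega_j)^2;G]\le4A\mathcal E^2.$$
Since $\sum_j\mathbb E\zeta_j^2\le C$, the Cauchy-Schwarz inequality bounds the expected sum of the first summands by $CA^{3/2}\mathcal E$. By (9) and (11), the second summands contribute at most $CA\mathcal E$.

Altogether, $\mathbb E[|\hat I(F)-I(F)|;G]\le CA^{3/2}\mathcal E$. Hence, except with probability $C/L$,
$$|\hat I(F)-I(F)|\le CA^{3/2}L\,\mathcal E.$$

### B.3 The reward with $R>N$ is missed

Let $F'=\eta\mathbf 1_{R_t>N}$. By the Cauchy-Schwarz inequality,
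$$\hat I(F')^2\le\hat I(F'N/R_t)\ \hat I(\eta R_t/N).$$
On $G$, (8) and (10) bound the two factors:
$$\hat I(F'N/R_t)\le A\,\tilde I(F'N/R_t),\qquad \hat I(\eta R_t/N)\le\frac{A^2\tilde I(\eta W)+A\,\tilde I(\eta)\sum_iz(T_i)}{NI}.$$
Here we used $z(t)\le\sum_iz(T_i)$ for $t<T_{\max}$.

The variables $\tilde I(F'N/R_t)$, $\tilde I(\eta)$ and $\sum_iz(T_i)$ have means $I\,\mathbb E_{\mathbb Q}[N/R;R>N]$, $I$ and $NI$. Apply Markov's inequality to each of them, and Lemma 10 to $\tilde I(\eta W)$. On $G$, outside an event of probability $5/L$,
$$\hat I(F')^2\le16A^3L^4I^2\,\mathbb E_{\mathbb Q}[N/R;\ R>N].$$

Finally, $\hat I=\hat I(F)+\hat I(F')$ and $A^{3/2}L^2\le27L^{16}$. Taking $L=\lceil C/\delta\rceil$ proves Theorem 1. ■

## C Proof of Theorem 3: the exact constant

### C.1 The central limit theorem

In this subsection constants may depend on the model, and $\eta$ may take either sign. The function $s$ decays exponentially. Let $m_t^\circ=\frac1N\sum_i\mathbf 1_{T_i>t}\,\delta_{\xi^i_t}$. By (4) and the law of large numbers, for each $t$, in probability,
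$$w_t\to s(t),\qquad m_t\to\phi_t,\qquad m_t^\circ\to s(t)\phi_t.$$

Put $f_t=\eta-c(t)$ on $\mathcal A^c$. Then
$$\hat I=\frac1N\sum_iz(T_i)+\int_0^\infty w_tm_t(f_t)\,dt+\int_0^\infty(\hat s(t)-w_t)\,m_t(f_t)\,dt.$$
We have $\|\hat s(t)-w_t\|_2\le3\sqrt{s(t)/N}$, while $m_t(f_t)$ is bounded and tends to zero in probability. The last integral is therefore $O(N^{-1/2})$ in $L^2$ and, by dominated convergence, $o(N^{-1/2})$ in $L^1$.

By Lemma 7 and linearity, the first two terms form the terminal value of the martingale
$$\Lambda_t=\frac1N\sum_iz(t\wedge T_i)+m_t^\circ(u_t)+\int_0^tw_rm_r(f_r)\,dr+w_tm_t(k_t),\qquad \Lambda_0=m_0(h).$$
Its jumps are $O(1/N)$. For $x\notin\mathcal A$, write
$$\Gamma f(x)=\sum_yq(x,y)(f(y)-f(x))^2,\qquad \kappa(x)=\sum_{y\in\mathcal A}q(x,y).$$
Counting the motion of first lives, the motion of the other particles, and the selections, we find
$$N\frac{d\langle\Lambda\rangle_t}{dt}=m_t^\circ\big(\Gamma(u_t+w_tk_t)\big)+w_t^2(m_t-m_t^\circ)(\Gamma k_t)+w_t^2m_t(\kappa)\big(\operatorname{Var}_{m_t}k_t+O(1/N)\big).$$
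This expression is bounded, and its expectation is $O(s(t))$ uniformly in $N$.

We have $\phi_t(\kappa)=|s'|/s$. Also $\phi_t(k_t)=0$, because $s\phi_t(h)$ and $s\phi_t(u_t)$ both equal $\int_t^\infty sc$. Expanding the squares gives
$$\Gamma(u+sk)+s(1-s)\Gamma k=s\,\Gamma h+(1-s)\,\Gamma u.$$

We use the martingale central limit theorem [7, Theorem 7.1.4]: if the jumps tend uniformly to zero and the brackets converge in probability to a continuous deterministic function, the limit is Gaussian with that variance function. The initial positions are included as $N$ preliminary martingale steps, and the $O(s(t))$ bound controls large times. Thus $\sqrt N(\hat I-I)$ is bounded in $L^2$ and is asymptotically centred Gaussian, with variance
$$\operatorname{Var}_\nu h+\int_0^\infty\Big(s\,\mathbb E\Gamma h(X_t)+(1-s)\,\mathbb E\Gamma u_t(X_t)+|s'|\,\mathbb Ek_t(X_t)^2\Big)dt.$$

The martingales closed by $Y$ and $Z$ have bracket rates $\Gamma h(X_t)$ and $\Gamma u_t(X_t)$. Since $\mathbb P(T'>t)=s(t)$, the first two terms sum to $\operatorname{Var}\mathbb E[Y\mid\mathcal G]$. The third is $\mathbb E\operatorname{Var}(Z\mid\mathcal G)$ and the fourth is $\sigma_*^2$. The total is $\sigma^2(0)$.

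Now use the reward $\bar\eta=\eta-g\mathbf 1_{\mathcal A^c}$. This replaces $Y,Z$ by $Y-gT,Z-gT$ and leaves $k$ unchanged. Moreover,
$$D(\hat g-g)=\big[\hat I(\bar\eta)-I(\bar\eta)\big]-g(\hat D_E-D_E)-(\hat g-g)(\hat D-D).$$
The estimator $\hat g$ is bounded by $\max|\eta|$ and is consistent. So the last term is $o(M^{-1/2}+N^{-1/2})$ in $L^1$. The first two terms are independent and, after scaling, asymptotically Gaussian and bounded in $L^2$. This proves the formula in (a).

The same argument with the ordinary central limit theorem treats Monte-Carlo. The law of total variance then gives (2).

### C.2 Comparison with the mean of $R$

Return to $\eta\ge0$, and write $\mathcal B=\mathcal B(\eta)$. By (6), $\mathcal B=\mathbb E\big[\mathbb E[Y\mid\mathcal G]^2\big]$.

Lemma 8 gives $\mathcal B\le2I(\eta V)$. The bound $\underline h_{r,t}\le h(X_r)$ and (6) give $I(\eta V)\le\mathcal B$. Since $I(\eta z)=\mathbb EZ^2/2$,
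$$\tfrac12(\mathcal B+\mathbb EZ^2)\le I^2\,\mathbb E_{\mathbb Q}R\le\mathcal B+\tfrac12\mathbb EZ^2.$$

Let $S=I^2+\sigma^2(0)=\mathcal B+\mathbb E\operatorname{Var}(Z\mid\mathcal G)+\sigma_*^2$. We have
$$0\le h(X_{T'})\le\mathbb E[Y\mid\mathcal G],\qquad 0\le u_{T'}(X_{T'})\le\mathbb E[Z\mid\mathcal G].$$
Using $k^2\le h^2+u^2$, we obtain $S\le2\mathcal B+\mathbb EZ^2\le4I^2\,\mathbb E_{\mathbb Q}R$.

In the other direction,
$$\mathbb E[Z\mid\mathcal G]=z(T\wedge T')+h(X_{T'})-k_{T'}(X_{T'}).$$
Because $s(t)z(t)\le\int_0^tsc$, we have $\mathbb Ez(T\wedge T')^2=2\int s^2cz\le I^2\le\mathcal B$. Hence $\|\mathbb E[Z\mid\mathcal G]\|_2\le2\sqrt{\mathcal B}+\sigma_*$. It follows that $\mathbb EZ^2\le5S$, and so $I^2\,\mathbb E_{\mathbb Q}R\le\frac72S$.

Finally, for $j=2,3$,
$$\mathbb EZ^j=j\,\mathbb E\int_0^T\eta(X_t)z(t)^{j-1}dt\le j\,\mathbb E[YZ^{j-1}].$$
Hölder's inequality gives the classical Garsia-Neveu inequality for compensators,
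$$\|Z\|_j\le j\,\|Y\|_j.\tag{12}$$
By (1), $I(\eta V)\le I(\eta h)=\mathbb EY^2/2$. Together with (12), this gives $I^2\,\mathbb E_{\mathbb Q}R\le\frac52\mathbb EY^2$. ■

## D Proofs for the stochastic networks

Let $\eta=\mathbf 1_x$, and let $\bar\kappa$ be the largest killing rate. Then $|s'|\le\bar\kappa s$ and $z(t)\le I/s(t)$. Hence
$$\frac{s(\tau)}\alpha\le R\le(1+\bar\kappa\tau)\sup_{r\le\tau}\frac{s(r)h(X_r)}I+\frac1{s(\tau)}.\tag{13}$$

Both networks are reversible. Since $1/D$ is the stationary rate of exits from $\mathcal A$, we have $\nu(y)=Dp(y)\kappa(y)$. Also $I=Dp(x)$. Apply detailed balance to a path from $y$ to $x$. It shows that, under $\mathbb Q$, the reversed path $(X_{\tau-t})_{t\le\tau}$ has the law of the chain started at $x$ and run until it enters $\mathcal A$.

**Proof of Proposition 5.** Relabel $\mathcal A^c$ as $\{1,\dots,n\}$. The gambler's ruin formula gives
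$$h(y)/I=(\rho^{-y}-1)/(\rho^{-1}-1).$$
The reversed path starts at $n$ and differs by $O_P(1)$ from a free random walk with drift $\lambda-\mu$. Thus, under $\mathbb Q$,
$$\tau=\frac n{\mu-\lambda}+o_P(n),\qquad \sup_{r\le\tau}|X_r-(\mu-\lambda)r|=o_P(n).$$

Let $\lambda_0=(\sqrt\mu-\sqrt\lambda)^2$. The killed generator applied to $\rho^{-y/2}$ is at most $-\lambda_0\rho^{-y/2}$. Therefore $s(t)\le e^{-\lambda_0t}$.

For fixed $l<n$, the walk killed outside $\{1,\dots,l\}$ has the positive eigenfunction $\rho^{-y/2}\sin\frac{\pi y}{l+1}$. Hence $s(t)\ge c_le^{-\lambda_lt}$, where $c_l>0$ and
$$\lambda_l=\lambda+\mu-2\sqrt{\lambda\mu}\cos\frac\pi{l+1}\longrightarrow\lambda_0\qquad(l\to\infty).$$
It follows that $\log s(t)=-\lambda_0t+o(n)$, uniformly for $t=O(n)$.

Since $\lambda_0/(\mu-\lambda)=(1-\gamma)\log(1/\rho)$, we obtain, uniformly for $r\le\tau$,
$$s(r)h(X_r)/I=\rho^{-\gamma(\mu-\lambda)r+o_P(n)},\qquad 1/s(\tau)=\rho^{-(1-\gamma)n+o_P(n)}.$$
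As $\gamma>1/2$, (13) gives $R=\rho^{-\gamma n+o_P(n)}$. Theorem 1 proves both threshold statements.

For the cost, take $M=K$ and $N=\lceil\rho^{-(\gamma+\epsilon/2)n}\rceil$. The sojourns in $\mathcal A$ are independent, with mean of order $\rho^{-J}$. The mean exit time from any state of $\mathcal A$ is $O(\rho^{-J})$, so their second moment is $O(\rho^{-2J})$. Since $\operatorname{Var}T$ is bounded, $d\to0$.

The first simulation uses $O_P(K\rho^{-J})$ events. The second uses $O_P(N\log N)$ events, because $s(t)\le e^{-\lambda_0t}$ gives $T_{\max}=O_P(\log N)$. Finally, $g$ is of order $\rho^K$, which gives the stated cost. ■

**Proof of Proposition 6.** As $\mathcal A$ is fixed, both $\bar\kappa$ and $D$ are bounded. The product form gives $p(x)\le(\sum_i\lambda_i/\mu_i)^n/n!$. Also $1/h(x)$ is at most the total jump rate at $x$, which is $O(n)$. The first claim follows from $\alpha=Dp(x)/h(x)$.

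Couple the reversed path with an infinite-server system having the same arrivals and service times. Its $n$ initial jobs leave within time $(\log n)/\mu_{\min}+O_P(1)$. The queue of later arrivals then empties within a further time $O_P(1)$. Thus $\tau\le(\log n)/\mu_{\min}+O_P(1)$.

By (13), $R\ge e^{-\bar\kappa\tau}/\alpha$. If $b$ exceeds a uniform bound on $\bar\kappa/\mu_{\min}$ and $N\le n^{-b}/\alpha$, then $R/N\to\infty$ in $\mathbb Q$-probability. Apply Theorem 1. ■

**A chain attaining the exponent $1/2$.** Let $\mathcal A=\{0\}$, with a single exit to state $1$, and take $x=n$. Each state $i\in\{1,\dots,n-1\}$ jumps to $i+1$ at rate $1$. Every state outside $\mathcal A$ is killed at rate $\kappa$, where $\kappa>0$ solves $\log(1+\kappa)=2\kappa/(1+\kappa)$. Then
$$s(t)=e^{-\kappa t},\qquad \alpha=(1+\kappa)^{1-n},\qquad h(i)/I=(1+\kappa)^{i-1}.$$
Under $\mathbb Q$, the first $n-1$ holding times are independent exponentials of rate $1+\kappa$, and the time spent at $n$ before $\tau$ is exponential of rate $\kappa$. Hence $s(r)=(1+\kappa)^{-X_r/2+o_P(n)}$ uniformly for $r\le\tau$. By (13), $R=\alpha^{-1/2+o_P(1)}$. Corollary 2(b) then provides a sufficient scale equal to $\alpha^{-1/2+o(1)}$.
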